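# The Sample Complexity of Orthant-Wise Passive Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthant-wise passive descent trains $L_1$-regularized models with a variant of the proximal step in which a coordinate must stop at zero before it changes sign. We determine what this rule costs when the gradients are stochastic. Proximal SGD finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples. We prove that passive SGD needs $\Theta(\epsilon^{-6})$ samples when the sampled losses are smooth, and $\Theta(\epsilon^{-8})$ when only the variance is bounded. These bounds are for the worst regularization weight $\lambda$. They are dimension-free, and tight in the smoothness, the initial gap and the variance $\sigma^2$. On well-conditioned strongly-convex problems with smooth samples, the rule multiplies the sample complexity by $1+\epsilon\sigma^2/(\epsilon+\lambda)^3$, up to logarithms. The cost therefore peaks when the accuracy is comparable to $\lambda$. We also prove that the passive step converges linearly with variance-reduced gradients.

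## Introduction

Sparse models are commonly trained by stochastic proximal algorithms, which follow each gradient step with soft thresholding. These algorithms are well understood. With one sample per step, proximal SGD reaches an $\epsilon$-stationary point in $O(\epsilon^{-4})$ steps (Davis and Drusvyatskiy 2018), which is optimal under a variance bound (Arjevani et al. 2023). With variance reduction it converges linearly on strongly-convex sums (Xiao and Zhang 2014).

Orthant-wise algorithms also set to zero every coordinate that tries to change sign. The idea comes from OWL-QN (Andrew and Gao 2007). The orthant-wise passive descent algorithm (OPDA) of (Wangni 2017) combines it with soft thresholding in a single operator $\phi$, and offers that operator as a replacement for the proximal map in stochastic training. A coordinate at zero may leave in either direction, so a sign change appears to cost one extra step.

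With noisy gradients the true cost is not known. The analysis in (Wangni 2017) uses a symmetry assumption on the trajectory, and its linear rate fails without that assumption (Remark 2). The closest later work is OBProx-SG (Chen et al. 2020), whose orthant steps never release a zero coordinate. Its guarantees require either infinitely many ordinary proximal steps, or a start near the solution together with growing mini-batches. In probability theory, Ngo and Peigné (2019) showed that scalar random walks restarted at every zero crossing converge to skew Brownian motion. We know of no complexity bound for the passive rule under a variance assumption alone.

In this paper, we ask how many samples the rule costs, and we give matching upper and lower bounds. Under skewed noise, a coordinate needs one rare sample to reach zero and a second one immediately afterwards to get through. This squares the waiting time. If the noise can also concentrate its variance on the coordinates currently at zero, the waiting time is cubed. Most of our work goes into proving that nothing worse can happen, in any dimension and for any coupling between the coordinates.

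## Preliminaries

We minimize
$$P(x)=F(x)+R(x),\qquad R(x)=\lambda\|x\|_1,\qquad x\in\mathbb R^D,\quad\lambda\ge0,$$
using stochastic gradients $g(x,S)$ with i.i.d. samples $S_0,S_1,\dots$.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz, $P(x_0)-\inf P\le\Delta$, and for all $x$,
$$\mathbb E\,g(x,S)=\nabla F(x),\qquad \mathbb E\|g(x,S)-\nabla F(x)\|^2\le\sigma^2 .$$

**Assumption 2 (smooth samples).** For all $x,x'$, we have $\mathbb E\|g(x,S)-g(x',S)\|^2\le L^2\|x-x'\|^2$.

Assumption 2 holds for any average of $L$-smooth losses. We treat two models together: $\iota=1$ means that both assumptions hold, and $\iota=2$ means that only Assumption 1 is required.

Stationarity is measured by the gradient mapping
$$\mathcal G(x)=L\big(x-\operatorname{prox}_{R/L}(x-\nabla F(x)/L)\big).$$
Proximal SGD attains $\mathbb E\|\mathcal G\|^2\le\epsilon^2$ within
$$O\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big)\tag{1}$$
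steps (Davis and Drusvyatskiy 2018, Corollary 2.8).

We write $u^\pm=\max(\pm u,0)$, and $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$ for a random vector $v$. The history before $S_k$ is drawn is $\mathcal F_k$. The letters $c,C$ denote positive absolute constants that may change between lines.

## The Passive Algorithm

**Definition 3** (Wangni 2017)**.** The passive operator is
$$\phi_i(u;x;\varrho)=\begin{cases}0,&u_ix_i<0,\\ \operatorname{sign}(u_i)(|u_i|-\varrho)^+,&\text{otherwise.}\end{cases}$$

---

**Algorithm 1** Passive SGD

**Input** $x_0\in\mathbb R^D$ and a stepsize $\eta>0$.
**For** $k=0,1,\dots$, compute $g_k=g(x_k,S_k)$ and set $x_{k+1}=\phi(x_k-\eta g_k;\,x_k;\,\eta\lambda)$.

---

In each coordinate, the update is equivalent to
$$x_{k+1}^\pm=\mathbf 1[\pm x_k\ge0]\,\big(x_k^\pm\mp\eta g_k-\eta\lambda\big)^+.\tag{2}$$

**Remark 1.** The OPDA-SGD method of (Wangni 2017) applies $\phi$ after a step along the sampled pseudo-gradient, so it applies the penalty twice. With parameter $\lambda/2$, it is exactly Algorithm 1.

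A one-dimensional Lasso already shows the difficulty.

**Proposition 4.** Let $N\ge2$ and $\lambda=N^{-1/2}$. Let $F$ be the average of $f_j(x)=(x-b_j)^2/2$, where $b_j=-2\lambda$ for $j<N$ and $b_N=(4N-2)\lambda$. Under uniform sampling, $\sigma^2\le16$, and the minimizer is $x_\star=\lambda$. From $x_0=0$, with any stepsizes in $(0,1]$, passive SGD produces a positive iterate within $T$ steps with probability at most $1/N+T/N^2$.

Proximal SGD with stepsizes $1/(k+1)$ has mean squared error at most $16/T$ here. It resolves $x_\star$ in $O(1)$ passes over the data, whereas passive SGD needs $\Omega(N)$ passes. The weight $\lambda=N^{-1/2}$ has the usual statistical scale.

**Remark 2.** The variance-reduced method OPDA-FM additionally deletes each gradient coordinate whose sign disagrees with a sampled pseudo-gradient. Start it at $x_\star$ in Proposition 4. The variance-reduced gradient is $-\lambda$, and each sample $j<N$ has pseudo-gradient $4\lambda$. The gradient is deleted, and the iterates move toward zero until sample $N$ is drawn. Thus the bound in Theorem 16 of (Wangni 2017), whose right side is zero here, fails under the hypotheses stated there. We study $\phi$ without this additional mask.

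## Convergence Analysis

The passive step discards the part of an update that lies beyond zero. This creates a bias of the same order as the step, so the usual one-step analysis does not apply. We analyze blocks of $n$ steps instead. Let $n\ge2$ be a power of two, and set
$$\gamma=c_0/L,\qquad\eta=\gamma/(2n),\tag{3}$$
where $c_0\le1/3$ is a small absolute constant. As in (Davis and Drusvyatskiy 2018), the potential is the Moreau envelope,
$$\Phi(x)=\min_y\Big\{P(y)+\frac{\|y-x\|^2}{2\gamma}\Big\}-\inf P.$$
For a block that starts at a fixed point $x_0$, let $y$ attain this minimum, and put
$$G=\frac{y-x_0}{\gamma},\qquad\delta_k=\nabla F(y)-\nabla F(x_k),\qquad\xi_k=\nabla F(x_k)-g_k,\qquad\nu=\max_{k<n}\|\xi_k\|_{\mathbb E}.$$

Visits to zero can be rare, so a bound on the time average of $\delta_k$ is not enough. The first lemma controls each coordinate at all times simultaneously.

**Lemma 5.** Let $\theta_i=\max_{0\le k\le n}\sqrt{(k+1)/n}\,|\delta_{k,i}|$. For all sufficiently small $c_0$, and with $C$ independent of $c_0$,
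$$\|\theta\|_{\mathbb E}+L\max_{k\le n}\|x_k-y\|_{\mathbb E}\le Cc_0\Big(\|G\|+\nu\sqrt{\log^3(2n)/n}\Big).$$

The second lemma bounds the time that one coordinate loses at zero and on the wrong side of it.

**Lemma 6.** Consider an adapted scalar process
$$X_{k+1}=\phi(X_k+\lambda+a_k+\xi_k;\,X_k;\,\lambda),$$
where $\xi_k$ is a martingale difference with $\mathbb E[\xi_k^2\mid\mathcal F_k]\le s^2+v_k$, for a constant $s$ and random $v_k\ge0$. Let $H\le H'\le n$ be stopping times. Suppose that $X_H\ge0$ whenever $H<H'$, and that $a_k\ge a/2>0$ for $H\le k<H'$, where $a$ is a constant. Put
$$M=\sum_{k<n}\mathbb Ev_k,\qquad\Sigma=\sum_{k<n}\mathbb E\xi_k^2,\qquad A=a^2+4s^2+a\sqrt M,\qquad b=\frac a2+2\lambda.$$
Then $\mathcal N=\#\{H\le k<H':X_k\le0\}$ satisfies
$$a^2\,\mathbb E\mathcal N\le16A+\sqrt{8A\Sigma\,(a/b)^3}.$$

These lemmas determine the required block length. Define
$$\omega(\epsilon)=1+\frac{\epsilon\sigma^2}{(\epsilon+\lambda)^3},\qquad n_\iota(\epsilon)=1+\frac{\sigma^2}{\epsilon^2}\Big(\omega(\epsilon)^\iota+\log^3\big(2+\tfrac\sigma\epsilon\big)\Big).$$
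The function $n_\iota$ is nonincreasing, because $\omega(\epsilon)/\epsilon$ is.

**Lemma 7.** There are absolute constants $c_0$ and $K\ge2$ such that, if $\epsilon>0$, $\epsilon\ge\|G\|$ and $n\ge Kn_\iota(\epsilon)$, then
$$\|x_n-y\|_{\mathbb E}\le\gamma\Big(\frac34\|G\|+\frac\epsilon{20}\Big).$$
For $\iota=1$, the variance bound in Assumption 1 is needed only at the point $y$.

**Theorem 8.** Let $\epsilon>0$, and let $n$ be the least power of two with $n\ge Kn_\iota(\epsilon)$. With the stepsize (3), Algorithm 1 satisfies, for every $B\ge1$,
$$\frac1B\sum_{t<B}\mathbb E\|\mathcal G(x_{tn})\|^2\le\frac{40\Delta}{\gamma B}+\frac{\epsilon^2}4.$$
In particular, suppose $\sigma\ge\epsilon$ and $L\Delta\ge\epsilon^2$. For every $\lambda$ and $D$, a uniformly chosen block start has $\mathbb E\|\mathcal G\|^2\le\epsilon^2$ after
$$O\Big(\frac{L\Delta\sigma^4}{\epsilon^6}\Big)\text{ steps if }\iota=1,\qquad O\Big(\frac{L\Delta\sigma^6}{\epsilon^8}\Big)\text{ steps if }\iota=2.\tag{4}$$

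**Corollary 9.** If $F$ is also $\mu$-strongly-convex, then
$$\mathbb E\|x_{Bn}-x_\star\|^2\le\frac{4\Delta}\mu\Big(1-\frac{\gamma\mu}{10}\Big)^B+\frac{\epsilon^2}{4\mu^2}.$$

**Corollary 10.** Let $F$ be a $\mu$-strongly-convex average of $N$ convex, $L$-smooth losses, and let $\kappa=L/\mu$. No variance bound is assumed. In each epoch, run Algorithm 1 from a reference point $\tilde x$ with the SVRG gradient
$$g(x,S)=\nabla f_S(x)-\nabla f_S(\tilde x)+\nabla F(\tilde x),$$
where $f_S$ averages $m$ independent uniform samples. Take the last iterate as the next reference point.

With the stepsize (3), a suitable $n=\Theta((1+\kappa/m)^2)$, and $\lceil10/(\gamma\mu)\rceil$ blocks per epoch, every epoch at least halves $\mathbb E\Phi(\tilde x)$. An epoch costs $O(N+\kappa^3)$ gradients for $m=1$, and $O(N+\kappa^2)$ for $m=\lceil\kappa\rceil$.

## Lower Bounds

### Nonconvex Problems

Both bounds in (4) are tight, even for adaptive stepsizes.

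**Theorem 11.** Suppose $\sigma\ge C\epsilon$ and $L\Delta\ge C\epsilon^2$. Let $0\le\lambda\le\epsilon$ if $\iota=1$, and $0\le\lambda\le\epsilon^2/\sigma$ if $\iota=2$. There is a problem in model $\iota$ on which passive SGD satisfies
$$\Pr\Big[\min_{k\le T}\|\mathcal G(x_k)\|\ge2\epsilon\Big]\ge\frac12\qquad\text{whenever}\qquad T\le c\,\frac{L\Delta}{\epsilon^2}\Big(\frac{\sigma^2}{\epsilon^2}\Big)^{\iota+1}.$$
The stepsizes may be any numbers in $(0,1/L]$. They may differ between coordinates and depend on the past and current samples. The dimension is $2$ for $\iota=1$, and $O(\sigma^2/\epsilon^2)$ for $\iota=2$.

**Remark 3.** Mini-batching gives passive SGD a superlinear speedup. For batches of size $m\le c\sigma^2/\epsilon^2$, both (4) and the bound on $T$ in Theorem 11 hold with $\sigma^2/m$ in place of $\sigma^2$. The worst-case number of steps therefore scales as $m^{-2}$ for $\iota=1$ and as $m^{-3}$ for $\iota=2$. The total number of samples falls to (1) when $m$ reaches order $\sigma^2/\epsilon^2$.

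### Strongly-Convex Problems

The factor $\omega$ is necessary for every $\lambda$, already on a quadratic.

**Theorem 12.** Suppose $\omega(\epsilon)\ge C$. There is a one-dimensional problem in model $\iota=1$, with $\mu=L=1$, $x_0=0$ and $\Delta=2\epsilon^2$, such that for every constant stepsize $\eta\in(0,1]$,
$$\mathbb E(x_T-x_\star)^2\ge2\epsilon^2\qquad\text{whenever}\qquad T\le c\,\omega(\epsilon)\,\frac{\sigma^2}{\epsilon^2}.$$

**Remark 4.** On this class, Corollary 9 reaches error $\epsilon^2$ in $O(n_1(\epsilon))$ steps. The bounds match up to constants when $\omega\ge C\log^3(2+\sigma/\epsilon)$. Proximal SGD needs $O(\sigma^2/\epsilon^2)$ steps, so passivity squares the count when $\lambda\le\epsilon$. For fixed $\lambda>0$, the factor $\omega$ is largest at $\epsilon=\lambda/2$, and it is at most $2$ once $\epsilon\le\lambda^3/\sigma^2$.

## Conclusion

Passive SGD converges with single samples, in any dimension, and without proximal safeguards. Its worst-case exponent is $6$ with smooth samples and $8$ without them, against $4$ for proximal SGD. Sufficiently large mini-batches remove the difference. We have not determined the best dependence on $\kappa$ in Corollaries 9 and 10, or the exact dependence on $\lambda$ outside the cases covered by Theorems 11 and 12.

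## Proofs

**Proof of Proposition 4.**
The $b_j$ have mean $2\lambda$ and variance $16\lambda^2(N-1)$, which gives $x_\star$ and $\sigma^2$. If $x_k\le0$ and a sample $j<N$ is drawn, then (2) gives $x_{k+1}^-=(1-\eta)x_k^-+\eta\lambda>0$. The first positive iterate must follow an iterate equal to zero. It therefore requires sample $N$ at the first step or at two consecutive steps. A union bound finishes the proof. $\square$

**Proof of Lemma 5.**
The optimality of $y$ gives $\zeta\in\partial\|y\|_1$ with $\nabla F(y)+\lambda\zeta+G=0$. Hence
$$-g_k=e_k+\lambda\zeta,\qquad e_k:=G+\delta_k+\xi_k.$$
Fix a coordinate, drop its index, and put $a=|G|$.

*Step 1: two reflected walks.* For either sign, let $U_k=x_k^\pm$ and $p=p_\pm=\lambda(1\mp\zeta)\ge0$. By (2), each step either has $U_k=U_{k+1}=0$ or follows the recursion of (Lindley 1952),
$$U_{k+1}=\big(U_k+\eta(\pm e_k-p)\big)^+.$$
Considering the last zero of $U$ in $[j,k]$, if there is one, we get
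$$U_k\le\max\Big\{U_j+\eta\sum_{t=j}^{k-1}(\pm e_t-p),\ \max_{j\le r\le k}\eta\sum_{t=r}^{k-1}(\pm e_t-p)\Big\}.\tag{5}$$
Let $W_{jk}$ and $\Xi_{jk}$ be the largest absolute sums of $e_t$ and of $\xi_t$, respectively, over subintervals of $[j,k)$. Inequality (5) bounds any increase of $U$. Stopping at the first zero bounds any decrease. Together they give
$$|U_k-U_j|\le\eta W_{jk}+\min\{U_j,\ \eta p(k-j)\}.\tag{6}$$
If $p>0$, then $y^\pm=0$, and so $U_0\le|x_0-y|=\gamma a$. Also, the definition of $\theta$ gives
$$\sum_{t=j}^{k-1}(a+|\delta_t|)\le a(k-j)+2\theta\sqrt n(\sqrt k-\sqrt j)\le(a+2\theta)\frac nk(k-j).\tag{7}$$
Thus $\eta W_{jk}\le\gamma(a+\theta)(k-j)/k+\eta\Xi_{jk}$. Taking $j=0$ in (6) yields
$$|x_k-y|\le5\gamma(a+\theta)+2\eta\Xi_{0n}.\tag{8}$$

*Step 2: increments.* Let $1\le j<k\le n$, and put
$$Z_j=\max_{0\le r<j}\frac{1}{\sqrt{j-r}}\Big|\sum_{t=r}^{j-1}\xi_t\Big|.$$
If $p\le6(a+\theta)n/j$, the minimum in (6) is at most $3\gamma(a+\theta)(k-j)/j$. Otherwise $p>0$, so $U_0\le2\eta na$. Then (5) on $[0,j]$ and (7) give
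$$U_j\le\eta\max_{0\le r\le j}\Big(Z_j\sqrt{j-r}-\frac p2(j-r)\Big)\le\frac{\eta Z_j^2}{2p}.$$
The minimum in (6) is at most the geometric mean of its arguments, which is now at most $\eta Z_j\sqrt{k-j}$. In both cases,
$$|x_k-x_j|\le8\gamma(a+\theta)\frac{k-j}j+2\eta\big(\Xi_{jk}+Z_j\sqrt{k-j}\big).$$

We now collect the coordinates into vectors. Doob's inequality in each coordinate gives $\|\Xi_{jk}\|_{\mathbb E}\le4\nu\sqrt{k-j}$. Splitting $j-r$ into dyadic ranges then gives $\|Z_j\|_{\mathbb E}^2\le C\nu^2\log(2n)$. Set
$$\Lambda=\|G\|+\|\theta\|_{\mathbb E}+\nu\sqrt{\log^3(2n)/n}.$$
This is finite, since the iterates have finite second moments by induction. We have shown
$$\|x_k-y\|_{\mathbb E}\le C\gamma\Lambda,\qquad\|x_k-x_j\|_{\mathbb E}\le C\gamma\Lambda\frac{k-j}j+C\eta\nu\sqrt{(k-j)\log(2n)}.\tag{9}$$

*Step 3: chaining.* We use the classical Rademacher–Menshov argument. Fix $J\in\{1,2,4,\dots,n/2\}$. For $0\le l\le\log_2J$, let $\mathcal D_l$ be the partition of $[J,2J]$ into $2^l$ equal intervals. Each interval $[J,k]$ is a union of at most one interval from each partition. In each coordinate, therefore,
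$$\max_{J\le k\le2J}|\delta_k|\le|\delta_J|+\sum_l\Big(\sum_{[j,k]\in\mathcal D_l}|\delta_k-\delta_j|^2\Big)^{1/2}.$$
By smoothness and (9), the vector of these maxima has $\|\cdot\|_{\mathbb E}$-norm at most
$$CL\gamma\Lambda+CL\sum_l\Big(\gamma\Lambda2^{-l/2}+\eta\nu\sqrt{n\log(2n)}\Big)\le Cc_0\Lambda.$$
In each coordinate we also have
$$\theta^2\le\delta_0^2+\sum_J\frac{3J}n\max_{J\le k\le2J}\delta_k^2,\qquad\sum_J\frac{3J}n\le3.$$
Since $\|\delta_0\|\le c_0\|G\|$, this gives $\|\theta\|_{\mathbb E}\le Cc_0\Lambda$. For small $c_0$, the term $\|\theta\|_{\mathbb E}$ in $\Lambda$ can be absorbed on the left. The first bound in (9) completes the proof. $\square$

**Proof of Lemma 6.**
All sums and counts below run over $H\le k<H'$. Put
$$V=\mathbb E\,\#\{k:X_k=0\},\qquad V'=\mathbb E\,\#\{k:X_k=0>X_{k+1}\}\le V.$$

*Step 1: visits to zero.* Let $\ell=A/a$ and $h(x)=\ell/(\ell+x^+)$. For $x\ge0$ and every real $Y$,
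$$h(x+Y)\le h(x)+\frac{Y^2-\ell Y}{(\ell+x)^2}-\mathbf 1[x=0]\frac{Y^-}\ell.\tag{10}$$
For $Y\ge-x$, the last term vanishes, and the remainder of the first-order expansion of $h$ is
$$\frac{\ell Y^2}{(\ell+x)^2(\ell+x+Y)}\le\frac{Y^2}{(\ell+x)^2}.$$
For $Y<-x$, the left side of (10) equals $1$, and the right side is at least its value at $Y=-x$. This proves (10).

Take $Y_k=a/2+\xi_k$. By (2):

- if $X_k\ge0$, then $h(X_{k+1})\le h(X_k+Y_k)$;
- if $X_k<0$, then $h(X_{k+1})=h(X_k)=1$;
- if $X_k=0>X_{k+1}$, then $Y_k^-\ge2\lambda$.

Since $\ell a\ge a^2+4s^2$, we have $\mathbb E[Y_k^2-\ell Y_k\mid\mathcal F_k]\le v_k-\ell a/4$. Summing (10) and using $0\le h\le1$ gives
$$\frac a{4\ell}V+\frac{2\lambda}\ell V'\le1+\frac M{\ell^2}\le2.$$
Hence $V\le8\ell/a$ and $V'\le4\ell/b$.

*Step 2: negative excursions.* If $X_k<0$, then
$$X_{k+1}^--X_k^-\le-b-\xi_k+\mathbf 1[X_{k+1}=0](b+|\xi_k|).$$
If $X_k\ge0$, the same increment is at most $\mathbf 1[X_{k+1}<0]\,|\xi_k|$. The increments have a nonnegative sum, because the process starts at $X_H\ge0$.

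Let $\mathcal E$ be the set of steps that enter or leave the negative half-line. The expected number of entries is $V'$, and each exit follows an entry. Taking expectations and applying Cauchy–Schwarz,
$$b\,\mathbb E\,\#\{k:X_k<0\}\le bV'+\mathbb E\sum_{k\in\mathcal E}|\xi_k|\le bV'+\sqrt{2V'\Sigma}.$$
Therefore $\mathbb E\mathcal N\le2V+\sqrt{8\ell\Sigma/b^3}$. Multiplying by $a^2$ proves the lemma. $\square$

**Proof of Lemma 7.**
The constants $C$ in this proof do not depend on $c_0$ or $K$.

*Step 1: size of the errors.* If $\iota=2$, then $\nu\le\sigma$. If $\iota=1$, then Assumption 2, the variance bound at $y$ and Lemma 5 give
$$\nu\le\sigma+L\max_k\|x_k-y\|_{\mathbb E}\le\sigma+Cc_0(\epsilon+\nu).$$
In both cases $\nu\le2\sigma+\epsilon$ for small $c_0$.

Next, $\sigma^2\log^3(2n)/n\le C\epsilon^2$. For $n\le(2+\sigma/\epsilon)^4$ this follows from $n\ge n_\iota(\epsilon)$, and for larger $n$ it follows from $\sigma^2/\epsilon^2\le\sqrt n$. Lemma 5 now gives
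$$\|\theta\|_{\mathbb E}+L\max_k\|x_k-y\|_{\mathbb E}\le Cc_0\epsilon.\tag{11}$$
In each coordinate, define
$$w=\gamma\theta+\eta\Xi_{0n}+\eta\Big|\sum_{k<n}\mathbf 1[x_k>0]\xi_k\Big|,$$
after reflecting the coordinate if necessary so that $G=a\ge0$. Then
$$\|w\|_{\mathbb E}\le\gamma\|\theta\|_{\mathbb E}+5\eta\nu\sqrt n\le C\gamma\epsilon\,(c_0+K^{-1/2}).\tag{12}$$

*Step 2: a pathwise bound.* We have $x_0=y-\gamma a$ and $\eta\sum_{k<n}|\delta_k|\le\gamma\theta$. Inequality (5) gives
$$x_n^+\le x_0^++\gamma a/2+w,\qquad x_k^-\le(x_0^--\eta ak)^++w.\tag{13}$$
Three of the four required bounds follow directly.

- If $y\ge0$, then $x_0^+\le y$, so $x_n-y\le\gamma a/2+w$.
- If $y<0$, then $p_-=0$, and (6) gives $x_n^-\ge x_0^--\gamma a/2-w$. With (13), this gives $x_n-y\le2w$.
- If $y\le0$, then (13) gives $y-x_n\le\gamma a/2+w$.

It remains to bound $y-x_n$ when $y>0$. In this case $\zeta=1$ and $p_+=0$. Let $H$ be the first $k\ge n/2$ with $x_k\ge0$, capped at $n$.

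If $H>n/2$, the coordinate is negative on $[n/2,H-1]$. Then (13) and the recursion give
$$0<x_{H-1}^-\le x_0^-+2w-\eta a(H-1-n/2).$$
Together with $H\le n$, this shows that in every case
$$\eta a(H-n/2)\le\min(x_0^-,\gamma a/4)+2w+\eta a.$$
Let $\widetilde{\mathcal N}=\#\{H\le k<n:x_k\le0\}$. By (2),
$$x_n^+\ge x_0^++\eta\sum_{k<n}\mathbf 1[x_k>0]e_k\ge x_0^++\eta a(n-H-\widetilde{\mathcal N})-w.$$
Combine the last two inequalities with (13). Since $(u-\gamma a/2)^++\min(u,\gamma a/4)\le u$ for $u\ge0$, we obtain
$$x_n\ge x_0+\gamma a/4-\eta a(\widetilde{\mathcal N}+1)-4w.$$

Let $H'$ be the first $k\ge H$ with $|\delta_k|>a/2$, capped at $n$. Let $\mathcal N=\#\{H\le k<H':x_k\le0\}$. If $H'<n$, then $\theta\ge a/4$. Hence $\eta a\widetilde{\mathcal N}\le\eta a\mathcal N+2\gamma\theta$.

Set $\mathcal N=0$ in the coordinates with $y\le0$ or $a=0$. Every coordinate then satisfies
$$|x_n-y|\le\tfrac34\gamma a+\eta a(\mathcal N+1)+6w.\tag{14}$$

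*Step 3: summing the delays.* In each coordinate with $y_i>0$ and $a_i>0$, apply Lemma 6 to $X_k=x_{k,i}/\eta$, with drift $a_i+\delta_{k,i}$. The variance splitting is chosen below. We have
$$\frac{a_i}{b_i}\le\frac{2\epsilon}{\epsilon+\lambda},\qquad\sum_i\Sigma_i\le n\nu^2\le Cn(\sigma^2+\epsilon^2).$$
Write $\omega=\omega(\epsilon)$ and $\bar A=\sum_iA_i/(n\epsilon^2)$. Using $\mathcal N_i\le n$ and Cauchy–Schwarz,
$$\sum_i\mathbb E(\eta a_i\mathcal N_i)^2\le\frac{\gamma^2}{4n}\sum_ia_i^2\,\mathbb E\mathcal N_i\le C\gamma^2\epsilon^2\Big(\bar A+\sqrt{\omega\bar A}\Big).\tag{15}$$

For $\iota=2$, take $s_i=0$ and let $v_{k,i}$ be the whole conditional variance. Then $\sum_iM_i\le n\sigma^2$. Since $\omega\le1+\sigma^2/\epsilon^2\le n_\iota(\epsilon)$,
$$\omega\bar A\le\frac\omega n+\frac{\omega\sigma}{\epsilon\sqrt n}\le\frac2{\sqrt K}.$$

For $\iota=1$, take
$$s_i^2=2\operatorname{Var}g_i(y,S),\qquad v_{k,i}=2\,\mathbb E\big[(g_i(x_k,S_k)-g_i(y,S_k))^2\mid\mathcal F_k\big].$$
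Then $\sum_is_i^2\le2\sigma^2$. By Assumption 2 and (11), $\sum_iM_i\le n\epsilon^2$ for small $c_0$. Since $\omega^2\le\omega(1+\sigma^2/\epsilon^2)\le2n_1(\epsilon)$,
$$\omega\bar A\le\frac{\omega(1+8\sigma^2/\epsilon^2)}n+\frac\omega{\sqrt n}\le\frac C{\sqrt K}.$$

In both models, (12), (14) and (15) give
$$\|x_n-y\|_{\mathbb E}\le\tfrac34\gamma\|G\|+C\gamma\epsilon\,(c_0+K^{-1/8}).$$
Taking $c_0$ small and $K$ large proves the lemma. $\square$

**Proof of Theorem 8.**
Condition on the start of a block. Apply Lemma 7 with $\max(\epsilon,\|G\|)$ in place of $\epsilon$, which is allowed because $n_\iota$ is nonincreasing. This gives
$$\mathbb E\|x_n-y\|^2\le\gamma^2\Big(\frac45\|G\|+\frac15\cdot\frac\epsilon4\Big)^2\le\gamma^2\Big(\frac45\|G\|^2+\frac{\epsilon^2}{80}\Big).$$
Using $y$ as a candidate in the minimum that defines $\Phi(x_n)$, we get
$$\mathbb E\Phi(x_n)\le\Phi(x_0)-\frac\gamma{10}\|G\|^2+\frac{\gamma\epsilon^2}{160}.\tag{16}$$
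The optimality of $y$ means that $y=\operatorname{prox}_{R/L}(y-\nabla F(y)/L-G/L)$. Non-expansiveness therefore gives $\|\mathcal G(y)\|\le\|G\|$. The map $\mathcal G$ is $3L$-Lipschitz, so $\|\mathcal G(x_0)\|\le(1+3c_0)\|G\|\le2\|G\|$.

Sum (16) over the blocks. Since $\Phi\ge0$ and the initial value of $\Phi$ is at most $\Delta$, the first claim follows. For $\sigma\ge\epsilon$ we have $n_\iota(\epsilon)\le C(\sigma^2/\epsilon^2)^{\iota+1}$, which gives (4). $\square$

**Proof of Corollary 9.**
Since $-G\in\partial P(y)$, strong convexity gives
$$\frac\mu2\|y-x_\star\|^2\le P(y)-P(x_\star)\le\frac{\|G\|^2}{2\mu}.$$
As $\gamma\le1/\mu$, it follows that $\frac\mu4\|x_0-x_\star\|^2\le\Phi(x_0)\le\|G\|^2/\mu$ at the start of every block. Iterating (16) gives
$$\mathbb E\Phi(x_{Bn})\le(1-\gamma\mu/10)^B\,\Phi(x_0)+\frac{\epsilon^2}{16\mu},\tag{17}$$
and the claim follows. $\square$

**Proof of Corollary 10.**
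Write $Q=P-P(x_\star)$. For a uniform index $j$, we use the bound
$$\mathbb E\|\nabla f_j(x)-\nabla f_j(x_\star)\|^2\le2LQ(x)$$
of (Xiao and Zhang 2014). Let $\tilde y$ attain the minimum in $\Phi(\tilde x)$. Then
$$\mathbb E\|\nabla f_j(\tilde x)-\nabla f_j(x_\star)\|^2\le2L^2\|\tilde x-\tilde y\|^2+4LQ(\tilde y)\le4L\Phi(\tilde x).$$
Condition on $\tilde x$, and fix any $\epsilon>0$ with $\epsilon^2\ge\mu\Phi(\tilde x)$. The SVRG gradient satisfies Assumption 2. In each block, its variance at $y$ is at most
$$\frac{4LQ(y)+8L\Phi(\tilde x)}m\le\frac{10\kappa}m\max(\epsilon,\|G\|)^2.$$
Lemma 7 therefore applies at accuracy $\max(\epsilon,\|G\|)$ once $n\ge C(1+\kappa/m)^2$, so (16) and (17) hold. Letting $\epsilon^2$ decrease to $\mu\Phi(\tilde x)$ shows that an epoch contracts $\Phi$ in expectation by the factor $e^{-1}+1/16<1/2$. $\square$

**Proof of Theorem 11.**
We build a valley that forces repeated sign changes. Slowing each stage of a construction with Bernoulli noise is an idea from (Arjevani et al. 2023). There the noise hides information, whereas here it acts through the update rule.

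*Step 1: the function.* Let $h$ be the Huber function, with $h(0)=0$ and $h'(t)=\max(-1,\min(t,1))$. Put $r(t)=\sin^2(\pi h'(t)/2)$. Fix a smooth $2\pi$-periodic function $s$ that equals $(-1)^j$ on $I_j=[j\pi-\frac12,\,j\pi+\frac12]$. For integers $d,J\ge1$ and $(w,z)\in\mathbb R^d\times\mathbb R$, define
$$\chi(u,z)=h(u-s(z))+(1+\sin2z)\,r(u-s(z)),$$
$$F_0(w,z)=\frac1d\sum_{i=1}^d\chi(\sqrt d\,w_i,z)+\frac14h\big((2J\pi+2-z)^+\big)\ge0.$$
The gradient of $\chi$ is bounded and Lipschitz, and $|\partial_u\chi|\le1+\pi$. Hence there is an absolute constant $L_0$ such that $\nabla F_0$ is $L_0$-Lipschitz and $|\partial_zF_0|<L_0$.

We have $h'r'\ge0$ and $r\le\frac\pi2|h'|$, so $|\partial_z\chi|\le C|\partial_u\chi|$. Moreover, $\|\nabla_wF_0\|^2$ is the average of $(\partial_u\chi)^2$ over the coordinates. For $z\le2J\pi+1$, the last term of $F_0$ has derivative $-1/4$. Thus $1/4\le|\partial_zF_0|+C\|\nabla_wF_0\|$, and
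$$\|\nabla F_0(w,z)\|\ge c_1\qquad\text{for }z\le2J\pi+1,\tag{18}$$
with an absolute constant $c_1\in(0,1]$.

Use a weight $\lambda_0$ with $\lambda_0\sqrt{d+1}\le c_1/2$, and stepsizes in $(0,1/L_0]$. Start at $z=\pi$ and $w_i=-1/\sqrt d$. The initial regularized objective is at most $8J$.

*Step 2: the noise.* Fix $p\le1/4$, and let $Z(w)$ be the fraction of zero coordinates of $w$. Put $p_i=p$ if $w_i\ne0$, and $p_i=pZ(w)$ if $w_i=0$. A sample consists of independent uniform variables $S^1,\dots,S^d$ on $[0,1]$. The oracle returns $\partial_zF_0$ exactly, and
$$g_i=\partial_{w_i}F_0+\frac6{\sqrt d}\Big(1-\frac{\mathbf 1[S^i\le p_i]}{p_i}\Big).$$
It is unbiased, with variance at most $\frac{36}d\sum_i1/p_i\le72/p$. For $d=1$, the noise does not depend on the point, so Assumption 2 holds.

Call the event $S^i\le p_i$ a *kick*. Without a kick, $g_i>1/\sqrt d\ge\lambda_0$, so a nonpositive coordinate is strictly negative after the step.

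*Step 3: progress requires sign changes.* Let $U_T$ be the number of moves of the coordinates of $w$ from zero to a positive value during the first $T$ steps, divided by $d$.

On $I_j$ we have $s'=0$ and $2\cos2z\ge1$. Also, $r(u-s(z))=1$ whenever $(-1)^ju\le0$. Hence
$$\partial_zF_0\ge\frac1d\#\{i:(-1)^jw_i\le0\}-\frac14\qquad\text{on }I_j.$$
By (2), $z^+$ increases by less than $1$ per step, and it increases only when $\partial_zF_0<0$. The first step that takes $z$ beyond $I_j$ therefore starts in $I_j$. At that moment, more than $3d/4$ coordinates have sign $(-1)^j$.

Between these moments for $I_{2j-1}$ and $I_{2j}$, at least $d/2$ coordinates pass from negative to positive. So if $z$ exceeds $2J\pi+1$ within $T$ steps, then $U_T\ge J/2$.

*Step 4: sign changes are rare.* Write $Z_k=Z(w_k)$, so that $Z_0=0$. A move counted by $U_T$ needs a kick at zero. Thus $\mathbb EU_T\le p\sum_{k<T}\mathbb EZ_k^2$.

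For $k\ge1$, let $Z_k'$ be the fraction of indices with $S_{k-1}^i\le p$. Let $Z_k''$ be the fraction that have just moved from a positive value to zero. Then
$$Z_k\le Z_k'+Z_k'',\qquad\mathbb E(Z_k')^2\le p^2+p/d,\qquad\sum_{k<T}Z_k''\le U_T,$$
where the last bound holds because all coordinates start negative. Since $Z_k^2\le2(Z_k')^2+2Z_k''$,
$$\mathbb EU_T\le2p^2(p+1/d)T+2p\,\mathbb EU_T.$$
Choose $d=1$ if $\iota=1$, and $d=\lceil1/p\rceil$ if $\iota=2$. Then $\mathbb EU_T\le8p^{\iota+1}T$. For $T\le J/(32p^{\iota+1})$, Markov's inequality shows that (18) holds at all iterates up to time $T$ with probability at least $1/2$.

*Step 5: scaling.* Set
$$\alpha=\frac{4\epsilon}{c_1},\qquad F(x)=\frac{\alpha^2L_0}LF_0\Big(\frac{Lx}{\alpha L_0}\Big),\qquad p=\frac{72\alpha^2}{\sigma^2},\qquad J=\Big\lfloor\frac{L\Delta}{8\alpha^2L_0}\Big\rfloor,$$
and multiply the oracle by $\alpha$. The hypotheses give $p\le1/4$, $J\ge1$ and $\lambda\sqrt{d+1}\le2\epsilon$. The scaled problem has parameters $L,\Delta,\sigma$. Its iterates correspond to those above, with $\lambda_0=\lambda/\alpha$ and stepsizes $\eta L/L_0$.

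Soft thresholding gives $\|\mathcal G-\nabla F\|\le\lambda\sqrt{d+1}$. So (18) implies $\|\mathcal G\|\ge4\epsilon-2\epsilon=2\epsilon$, which proves the theorem.

For Remark 3, a batch of size $m$ contains a kick in coordinate $i$ with probability at most $mp_i$. Step 4 then holds with $mp$ in place of $p$ and the same $d$, provided $mp\le1/4$. $\square$

**Proof of Theorem 12.**
Put $a=2\epsilon$, $b=a+\lambda$ and $F(x)=x^2/2-bx$. Then $x_\star=a$ and $P(0)-P(x_\star)=2\epsilon^2$. Let $p=18b^2/\sigma^2$ and $q=8a^2/\sigma^2$. For large $C$,
$$q\le p\le\frac{pb}a\le\frac{72}{\omega-1}<1.$$
Take independent Bernoulli variables $\beta,\beta'$ with means $p,q$, and set
$$g=F'(x)-\xi,\qquad\xi=-3b+(3b-2a)\frac\beta p+2a\frac{\beta'}q.$$
This noise is additive and centered, with variance at most $9b^2/p+4a^2/q=\sigma^2$. By (2),
$$x_{k+1}^+\le\big(x_k+\eta(a+\xi_k)\big)^+\qquad\text{if }x_k\ge0,$$
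$$x_{k+1}^-=(1-\eta)x_k^-+\eta(2a+\lambda)>0\qquad\text{if }x_k\le0\text{ and }\beta=\beta'=0.$$

Let $u_t=\Pr[x_1>0,\dots,x_t>0]$, so that $u_1\le p+q\le2p$. Fix $j\ge1$. The event $x_{j-1}\le0=x_j$ has probability at most $2p$. Decomposing at the preceding zero and using the Markov property, the event $x_{j-1}>0=x_j$ has probability at most $\sum_{t\ge1}(u_t-u_{t+1})\le2p$. Thus $\Pr[x_j=0]\le4p$. Decomposing at the last zero before time $T$ gives
$$\Pr[x_T>0]\le2p+4p\sum_{t=1}^Tu_t.$$

Consider the random walk from zero with increments $a+\xi-2a\beta'/q$, and let $\tau\ge1$ be the first time it is nonpositive. Its increments have mean $-a$ and are at least $-3b$. Optional stopping therefore gives $\mathbb E\tau\le3b/a$.

If $x_1,\dots,x_t$ are all positive, then either $\tau>t$ or one of the first $\tau$ steps has $\beta'=1$. The variables $\beta'$ are independent of $\tau$, so $u_t\le\Pr[\tau>t]+q\,\mathbb E\tau$. Consequently,
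$$\Pr[x_T>0]\le14\,\frac{pb}a(1+qT)\le\frac{1008}{\omega-1}\Big(1+\frac{32\epsilon^2T}{\sigma^2}\Big).$$
This is at most $1/2$ when $\omega\ge C$ and $T\le c\,\omega\sigma^2/\epsilon^2$. In that case, $\mathbb E(x_T-x_\star)^2\ge a^2/2=2\epsilon^2$. $\square$
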